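\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\VV}{\mathcal V}
\newcommand{\BB}{\mathcal B}
\newcommand{\MM}{\mathcal M}
\newcommand{\NN}{\mathcal N}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title[Root-$n$ estimation of the adjustment coefficient]{Sharp thresholds for root-$n$ estimation of the adjustment coefficient under finite dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

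\begin{abstract}
Consider stationary one-dependent losses with $|X_j|\le1$, mean at most $-\mu$ and adjustment coefficient at most $b$, where $0<\mu<\tanh(b/2)$. We prove that the adjustment coefficient can be estimated uniformly at rate $n^{-1/2}$ if and only if $b<2\log\frac{1+\sqrt5}2$. At equality the minimax rate is $\sqrt{(\log n)/n}$. Beyond it, every estimator loses a power of $n$ at some process. For $m$-dependent processes near an i.i.d.\ sequence with coefficient $w$, whose losses are bounded below and have an exponential moment of order larger than $2w$, the condition is $m\var(e^{wX_1})<1$, and we find the exact local minimax variance.
\end{abstract}
\maketitle

The adjustment coefficient is the exponential decay rate of the ruin probability \cite{GW,MP}. Its estimation has been studied for independent claims \cite{PGE}, ARMA models \cite{CS}, processes with independent block sums \cite{DLORT} and finite Markov chains \cite{DM}. Cossette, Marceau and Maume-Deschamps \cite{CMM} assume no such model, only weak dependence. They distinguish the coefficient $w^i$ of the marginal law from the coefficient $w^d$ of the process. For $w^i$ they obtain a central limit theorem. For $w^d$ they show that an estimator built on $k$ blocks of length $o(\log k)$ is consistent. They also raise the possibility of a normal limit at scale $\sqrt k$ \cite[\S3.3]{CMM}, and test normality on a simulated $MA(1)$ process, which is one-dependent.

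We show that such a limit theorem has a sharp range of validity, even when all mixing coefficients vanish after a known lag $m$. Inside that range it holds for a new estimator, a root of
$$\sum_{j=1}^nU_j(t)=0,\qquad U_j(t)=(e^{tX_j}-1)\bigl(1+U_{j-1}(t)+\dots+U_{j-m}(t)\bigr).$$
Outside it, no estimator has the rate $n^{-1/2}$ uniformly. The obstruction already appears for one-dependent processes with two values, so it comes neither from slow mixing nor from large claims. This separates it from the closest lower bounds we know, those of \cite{ZG} for the tail decay of a stationary marginal law and of \cite{NMG} for a large deviation functional of an i.i.d.\ sample, which concern unbounded laws. The text has four sections.
\begin{itemize}
\item Section \ref{setting} defines the two classes of processes that we study.
\item Section \ref{cluster} gives an equation for $w^d$ and constructs the $m$-dependent processes used in the lower bounds.
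\item Section \ref{est} has the main results: a central limit theorem (Theorem \ref{clt}), the threshold and optimal variance near an i.i.d.\ sequence (Theorem \ref{local}), and the threshold for bounded one-dependent losses (Theorem \ref{global}).
\item Section \ref{models} applies them to two models simulated in \cite{CMM}.
\end{itemize}

\section{Setting}\label{setting}

\subsection{Finitely dependent processes}
The yearly losses $(X_j)_{j\in\Z}$ form a stationary process which is \emph{$m$-dependent} for some $m\geq1$: the families $(X_j)_{j\le0}$ and $(X_j)_{j>m}$ are independent. Losses are bounded below, and we choose the monetary unit so that $X_j\ge-1$. Put $Y_n=X_1+\dots+X_n$ and $M_n(t)=\E e^{tY_n}$, with $M_n=1$ for $n\le0$.

\subsection{Adjustment coefficient}
For $t\ge0$ we have $M_{n+m+k}\ge e^{-mt}M_nM_k$. By Fekete's lemma, applied to $e^{-mt}M_{n-m}$, the convex function $c(t)=\lim n^{-1}\log M_n(t)\in(-\infty,\infty]$ is well defined and
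\begin{equation}\label{fekete}
M_n(t)\le e^{mt+(n+m)c(t)}.
\end{equation}
If $|X_j|\le1$, the same argument gives
\begin{equation}\label{fekete2}
M_n(t)\ge e^{-mt+(n+m)c(t)}.
\end{equation}
We say that $w^d$ \emph{exists} and equals $w>0$ if $c<0$ on $(0,w)$, $c(w)=0$, and $c$ is finite near $w$. We often write $w$ for $w^d$.

\subsection{Two classes of processes}
Throughout, $F$ is a law on $[-1,\infty)$ with negative mean such that $\lambda(t)=\log\int e^{tx}dF$ has a zero $w^i>0$ and is finite near it. Then $\lambda'(w^i)>0$. We write $\P_F$ for the i.i.d.\ law, and
$$v=\var_F(e^{w^iX_1})\in(0,\infty].$$

\begin{defi}
For $0<\delta\le1/2$, $\VV_m(F,\delta)$ is the set of stationary $m$-dependent laws under which, for all $n\geq 1$, the law of $X_n$ given $X_1,\dots,X_{n-1}$ has an $F$-density with values in $[1-\delta,1+\delta]$.
\end{defi}

On this class, any function $\varphi\geq0$ of $\ell$ consecutive losses satisfies
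\begin{equation}\label{compare}
(1-\delta)^\ell\,\E_F\varphi\le\E\varphi\le(1+\delta)^\ell\,\E_F\varphi.
\end{equation}
So $|n^{-1}\log M_n-\lambda|\le2\delta$ wherever $\lambda$ is finite. Hence $w^d$ exists for small $\delta$, and $w^d\to w^i$ uniformly on the class as $\delta\to0$.

\begin{defi}
For $b>0$ and $0<\mu<\tanh(b/2)$, $\BB(b,\mu)$ is the set of stationary one-dependent laws such that $|X_j|\le1$, $\E X_j\le-\mu$, and $w^d$ exists and is at most $b$.
\end{defi}

Let $F_b$ be the law on $\{-1,1\}$ with mass $1/(1+e^b)$ at $1$. It has mean $-\tanh(b/2)$, $w^i=b$ and $v=4\sinh^2(b/2)$. In particular $\P_{F_b}\in\BB(b,\mu)$.

On $\BB(b,\mu)$, separating even and odd indices by the Cauchy--Schwarz inequality and using Hoeffding's lemma gives $c(t)\le\frac12\log\E e^{2tX_1}\le t^2-\mu t$. Thus $c(\mu/2)\le-\mu^2/4$, and by convexity
\begin{equation}\label{drift}
w\ge\mu,\qquad c(w/2)\le-\mu^2/8 .
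\end{equation}

An estimator $T_n=T_n(X_1,\dots,X_n)$ has \emph{rate $a_n$ at $\P$} if $(T_n-w^d)/a_n$ is tight under $\P$. It has rate $a_n$ \emph{uniformly} on a class if
$$\lim_{x\to\infty}\limsup_n\sup_\P\P(|T_n-w^d|>xa_n)=0.$$
We call $a_n$ the \emph{minimax rate} if some estimator has it uniformly and none has a rate $o(a_n)$ uniformly.

\section{Cluster equation and examples}\label{cluster}

A \emph{cluster} is a finite nonempty set $C\subset\Z$ whose successive elements differ by at most $m$. Its \emph{span} is $\ell(C)=\max C-\min C+1\le m(|C|-1)+1$. There are $m^{k-1}$ clusters with $k$ elements and a given maximum. Every finite set splits uniquely into clusters at mutual distances greater than $m$, called its components. For a sequence $(y_j)$ we write $y_C=\prod_{j\in C}y_j$.

\subsection{An equation for $w^d$}
Put $f_j(t)=e^{tX_j}-1$ and
$$V_{j,\ell}(t)=\sum_{C:\ \max C=j,\ \ell(C)=\ell}f_C(t).$$
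We say that \emph{Condition} (H) holds if $w=w^d$ exists and there are $\eps,K,\nu>0$ and $0<\beta<1$ such that, for all $\ell\ge1$ and all complex $t$ with $|t-w|\le\eps$,
$$|\E V_{0,\ell}(t)|\le K\beta^\ell,\qquad \E|V_{0,\ell}(t)|^2\le K\nu^\ell .$$
If $\nu<1$, the second bound implies a bound of the first kind. Under (H),
$$\Phi(t)=\sum_{\ell\ge1}\E V_{0,\ell}(t)$$
is holomorphic in $|t-w|<\eps$ and bounded there by $K/(1-\beta)$.

\begin{prop}\label{equation}
Under {\rm(H)}, $\Phi(w)=0$ and $\Phi'(w)\ge2e^{-mw}|c(w/2)|/w$.
\end{prop}

\begin{proof}
Take a real $t\in[w/2,w]$ with $t>w-\eps$. Expand $M_n=\sum_{A\subset[1,n]}\E f_A$; the terms are integrable since $|f_A|\le e^{nt}e^{tY_n}$. Sort the sets $A\ni n$ according to their last component, whose factor is independent of the others. This gives
$$M_n-M_{n-1}=\sum_{\ell=1}^n\E V_{0,\ell}\;M_{n-\ell-m}.$$
With $\MM(z)=\sum_{n\ge0}M_nz^n$ and $B(z)=\sum_\ell z^\ell\,\E V_{0,\ell}$, this reads
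$$\MM(z)\bigl(1-z-z^mB(z)\bigr)=1+(1+z+\dots+z^{m-1})B(z).$$
The function $B$ is holomorphic in $|z|<1/\beta$. For $t=w$, the series $\MM$ has positive coefficients and radius of convergence $1$, so it is singular at $z=1$ by Pringsheim's theorem. This forces $\Phi(w)=B(1)=0$. For $t<w$ the radius exceeds $1$, and taking $z=1$ gives
$$\Phi(t)=-\frac1{m+\MM(1)} .$$
By convexity $c(t)\le-c_*(w-t)$, where $c_*=2|c(w/2)|/w$. So \eqref{fekete} gives $\MM(1)\le e^{mw}/(1-e^{-c_*(w-t)})$. Divide $\Phi(t)$ by $t-w$ and let $t\uparrow w$.
\end{proof}

We shall also use a variant for $m=1$. For a bounded, complex, stationary one-dependent sequence $(h_j)$, put $G_h(z)=\sum_{k\ge0}z^{k+1}\E(h_1\cdots h_k)$. Let $a$ be a constant. Expanding $\prod(h_j+a)$ according to the first factor in which $a$ is chosen gives $G_{h+a}=G_h+aG_hG_{h+a}$, that is,
\begin{equation}\label{shift}
G_{h+a}=\frac{G_h}{1-aG_h}.
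\end{equation}

\begin{rem}
These expansions are classical. For indicator sequences \eqref{shift} is essentially Theorem 2.1 of \cite{PY}, where its combinatorial history is given. Heinrich \cite{H} used related expansions to prove limit theorems for $m$-dependent sums. Here they serve as estimating equations.
\end{rem}

\subsection{A family of $m$-dependent processes}\label{family}
We prescribe the correlations of all clusters, in the spirit of \cite{AGKV}. Positivity is proved by the induction on ratios known from the Lov\'asz local lemma \cite{Sh,SS}.

Fix $F$ and a function $g$ with $|g|\le1$ and $\int g\,dF=0$. Put
$$s=\int g^2dF,\qquad\gamma(t)=e^{-\lambda(t)}\int g(x)e^{tx}dF(x),\qquad\gamma=\gamma(w^i),$$
and assume $\gamma>0$. Note that $|\gamma(t)|<1$. Over all such $g$,
\begin{equation}\label{supg}
\sup_g\gamma^2/s=v .
\end{equation}
Indeed, $\gamma^2\le sv$ by the Cauchy--Schwarz inequality. Conversely, let $W=e^{w^iX_1}$ and $W'=\min(W,N)$, and take $g$ proportional to $W'-\E_FW'$. Then $\gamma^2/s=\cov(W',W)^2/\var W'\ge\var W'$, which tends to $v$ as $N\to\infty$.

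For $0<\delta\le1/2$, call a real sequence $\theta=(\theta_k)_{k\ge1}$ \emph{$\delta$-admissible} if
$$\sum_{k\ge1}mk\,|\theta_k|\,(1-\delta)^{-mk-1}\le\delta .$$
Put $\theta_C=m^{1-|C|}\theta_{|C|}$. For finite $\Lambda\subset\Z$ and $y_j\in[-1,1]$, define
$$D_\Lambda(y)=\sum_{A\subset\Lambda}\ \prod_{C\text{ component of }A}\theta_Cy_C,\qquad H_n(y)=\sum_{C\subset[1,n],\ \max C=n}\theta_Cy_C .$$
Write $D_n=D_{[1,n]}$ and $\rho_n=D_n/D_{n-1}$, both equal to $1$ for $n\le0$. Unless stated otherwise, they are evaluated at $y_j=g(X_j)$.

\begin{prop}\label{construction}
Let $\theta$ be $\delta$-admissible. The $D_\Lambda$ are the marginal densities, with respect to $\P_F$, of a law $\P_\theta\in\VV_m(F,\delta)$. Where $\lambda$ is finite, the function $c$ of this law is $c_\theta(t)=\lambda(t)+\log\rho$, with $\rho$ the unique solution in $[1-\delta,1+\delta]$ of
\begin{equation}\label{fixed}
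\rho=1+\sum_{C:\ \max C=0}\theta_C\,\gamma(t)^{|C|}\rho^{-(\ell(C)+m-1)} .
\end{equation}
Moreover,
\begin{equation}\label{linear}
|\rho_n-1-H_n|\le\delta^2,\qquad\Bigl|c_\theta(t)-\lambda(t)-\sum_k\theta_k\gamma(t)^k\Bigr|\le2\delta^2 .
\end{equation}
\end{prop}

\begin{proof}
Take any $y_j\in[-1,1]$. Isolating the component that contains $n$ gives, as long as $D_1,\dots,D_{n-1}$ are positive,
\begin{equation}\label{ratio}
\rho_n=1+\sum_{C\subset[1,n],\ \max C=n}\theta_Cy_C\Pi_C,\qquad\Pi_C=\prod_{j=\min C-m}^{n-1}\rho_j^{-1}.
\end{equation}
The product $\Pi_C$ has $\ell(C)+m-1\le m|C|$ factors. So admissibility gives $|\rho_n-1|\le\delta$ by induction, and $D_n>0$. If $\Pi_C'$ is formed from another sequence $(\rho'_j)$ in $[1-\delta,1+\delta]$, then
\begin{equation}\label{lip}
\sum_{C:\ \max C=n}|\theta_C|\,|\Pi_C-\Pi'_C|\le\sum_{l\ge1}\alpha_l|\rho_{n-l}-\rho'_{n-l}|,\qquad\sum_l\alpha_l\le\delta,
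\end{equation}
where $\alpha_l=\sum_{k\ge l/m}|\theta_k|(1-\delta)^{-mk-1}$.

Since $g$ is centred, integrating $D_\Lambda$ in the $j$th variable gives $D_{\Lambda\setminus\{j\}}$. The $D_\Lambda$ are therefore consistent, translation invariant probability densities. They factorize over sets at distance greater than $m$, and $\rho_n$ is the conditional density of $X_n$. Hence they define a law in $\VV_m(F,\delta)$.

As $D_n$ is affine in each variable, $\E_\theta e^{tY_n}=e^{n\lambda(t)}D_n(\gamma(t),\dots,\gamma(t))$. The right side of \eqref{fixed} maps $[1-\delta,1+\delta]$ into itself and is $\delta$-Lipschitz by \eqref{lip}, so it has a unique fixed point $\rho$. For $y_j\equiv\gamma(t)$, \eqref{ratio} and \eqref{lip} give $\limsup|\rho_n-\rho|\le\delta\limsup|\rho_n-\rho|$. So $\rho_n\to\rho$, which proves the formula for $c_\theta$. Finally, \eqref{linear} follows from \eqref{lip} with $\rho'_j\equiv1$ and from $|\log\rho-(\rho-1)|\le\delta^2$.
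\end{proof}

We write $w_\theta$ for the coefficient $w^d$ of $\P_\theta$. If $\theta_1=0$, the marginal law of $\P_\theta$ is $F$. If all $\theta_k\ge0$, then $c_\theta(w^i)\ge0$, so $w_\theta\le w^i$. Under $\P_F$ the $y_C$ are orthogonal, so
\begin{equation}\label{info}
\E_FH_n^2\le I(\theta):=\sum_km^{1-k}s^k\theta_k^2,
\end{equation}
with equality for $n\ge mL$ if $\theta_k=0$ for $k>L$.

\section{Estimation}\label{est}

\subsection{Definition of the estimators}
For $1\le L\le n$ put
$$\hat\Phi_{n,L}(t)=\frac1n\sum_{\ell=1}^L\sum_{j=\ell}^nV_{j,\ell}(t).$$
For $L=n$ this is $n^{-1}\sum_{j\le n}U_j(t)$, with the recursion of the introduction and $U_j=0$ for $j\le0$.

To select a root we use the block estimator of \cite{CMM}. Let $r=\lceil\log\log n\rceil$ and $k=\lfloor n/r\rfloor$, and let $\tilde w_n$ be the positive solution of
$$\frac1k\sum_{j=1}^ke^{t(Y_{jr}-Y_{(j-1)r})}=1,$$
or $1$ if there is no unique such solution. Define $\hat w_{n,L}$ as the real zero of $\hat\Phi_{n,L}$ nearest to $\tilde w_n$, the smaller one in case of a tie. It exists because $\hat\Phi_{n,L}(0)=0$. Put $\hat w_n=\hat w_{n,n}$.

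\subsection{Asymptotic properties of $\hat w_n$}

\begin{theo}\label{clt}
Assume {\rm(H)} with $\nu<1$, and $c(t)<\infty$ for some $t>2w$. Then $\sqrt n(\hat w_n-w)$ converges in law to $\NN(0,\sigma^2/\Phi'(w)^2)$, where
$$\sigma^2=\sum_{\ell,\ell'\ge1}\sum_{j\in\Z}\cov\bigl(V_{0,\ell}(w),V_{j,\ell'}(w)\bigr)\in[0,\infty).$$
\end{theo}

The proof needs two lemmas, which will also serve when $\nu\ge1$.

\begin{lem}\label{pilot}
Let $0<t_1<t_2$. Suppose that $M_r(t_1)\le1/2$, $M_r(t_2)\ge2$ and $M_r(2t_2)\le K_1^r$ for all $r\ge r_0$. Then $\P(t_1<\tilde w_n<t_2)\to1$, at a speed depending only on $m,r_0,K_1$.
\end{lem}

\begin{proof}
For $r\ge m$ the block sums are one-dependent. At $t_1$ and $t_2$, the average defining $\tilde w_n$ thus has variance at most $3(1+K_1^r)/k\to0$. With probability tending to one it is below $1$ at $t_1$ and above $1$ at $t_2$. It is also convex in $t$ and equals $1$ at $0$.
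\end{proof}

\begin{lem}\label{invert}
Assume {\rm(H)} and $\Phi'(w)\ge c_0>0$. Let $L=L(n)$ and
$$e_n=\beta^L+n^{-1/2}\sum_{\ell\le L}(\ell\nu^\ell)^{1/2}.$$
Then $\|\hat\Phi_{n,L}(w)\|_2=O(e_n)$. There is $\eps'\in(0,\eps/6]$, depending only on $\eps,K,\beta,c_0$, such that if $e_n\to0$ and $\P(|\tilde w_n-w|>\eps')\to0$, then with probability tending to one
$$\hat w_{n,L}-w=-(1+o_\P(1))\,\hat\Phi_{n,L}(w)/\Phi'(w).$$
The conclusions are uniform on any class on which the hypotheses are.
\end{lem}

\begin{proof}
Write $\hat\Phi=\hat\Phi_{n,L}$. The sequence $(V_{j,\ell})_j$ is $(\ell+m-1)$-dependent. So for $|t-w|\le\eps$,
\begin{equation}\label{moments}
\var\Bigl(\sum_{j=\ell}^nV_{j,\ell}(t)\Bigr)\le2n(\ell+m)K\nu^\ell,\qquad|\E\hat\Phi(t)-\Phi(t)|=O(\beta^L+n^{-1}).
\end{equation}
Hence $\|\hat\Phi(t)-\Phi(t)\|_2=O(e_n)$ uniformly on the disc, and $\Phi(w)=0$ gives the first claim. By Cauchy's formula on the circle of radius $3\eps/4$,
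$$\Xi=\sup_{|t-w|\le\eps/2}\bigl(|\hat\Phi-\Phi|+|\hat\Phi'-\Phi'|\bigr)(t)$$
has mean $O(e_n)$, and $\Phi''$ is bounded on $|t-w|\le\eps/2$ in terms of $\eps,K,\beta$. Choose $\eps'$ so that $\Phi'\ge3c_0/4$ on $[w-3\eps',w+3\eps']$.

Suppose that $\Xi\le c_0\min(1,\eps')/4$ and $|\tilde w_n-w|\le\eps'$. Then $\hat\Phi'\ge c_0/2$ on this interval. So $\hat\Phi$ has exactly one zero there, within $2\Xi/c_0\le\eps'/2$ of $w$, and this zero is $\hat w_{n,L}$. The mean value theorem gives $\hat w_{n,L}-w=-\hat\Phi(w)/\hat\Phi'(t^*)$, with $\hat\Phi'(t^*)=\Phi'(w)+O(\Xi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
Lemma \ref{pilot} applies with $t_1<w<t_2$ arbitrarily close to $w$. With $L=n$ we have $e_n=O(n^{-1/2})$. By Lemma \ref{invert} it suffices to show that $\sqrt n\,\hat\Phi_{n,n}(w)$ tends in law to $\NN(0,\sigma^2)$. Its mean tends to $0$ by \eqref{moments}. For fixed $L_0$, the centred terms with $\ell\le L_0$ obey the central limit theorem for stationary finitely dependent sequences. By \eqref{moments}, the other centred terms have total $L^2$ norm $O(\sum_{\ell>L_0}(\ell\nu^\ell)^{1/2})$, uniformly in $n$. Let $L_0\to\infty$. The series for $\sigma^2$ converges absolutely, because at most $\ell+\ell'+2m$ values of $j$ contribute for given $\ell,\ell'$.
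\end{proof}

\subsection{The threshold near an independent sequence}
Define
$$\Gamma_m^2=\frac{v}{(1-mv)\,\lambda'(w^i)^2}\quad\text{if }mv<1 .$$
For $x>0$, let $\pi(x)=\P(|\NN(0,\Gamma_m^2)|>x)$ if $mv<1$, and $\pi(x)=1$ if $mv\ge1$.

\begin{theo}\label{local}
Let $F$ be as in Section \ref{setting} and $m\ge1$.
\begin{enumerate}
\item For every small $\delta>0$, every estimator $T_n$ and every $x>0$,
$$\liminf_n\sup_{\P\in\VV_m(F,\delta)}\P(\sqrt n\,|T_n-w^d|>x)\ge\pi(x).$$
In particular, if $mv\ge1$, no estimator has rate $n^{-1/2}$ uniformly.
\item Suppose that $mv<1$ and $\lambda(t)<\infty$ for some $t>2w^i$. For small $\delta$, Theorem \ref{clt} applies to every law in $\VV_m(F,\delta)$, and $\hat w_n$ has rate $n^{-1/2}$ uniformly. Moreover
$$\lim_{\delta\to0}\limsup_n\sup_{\P\in\VV_m(F,\delta)}\P(\sqrt n\,|\hat w_n-w^d|>x)=\pi(x).$$
\item If $mv>1$, there is $\kappa<1/2$ such that, for every small $\delta$, every estimator fails to have rate $n^{-\kappa}$ at some $\P\in\VV_m(F,\delta)$ with marginal law $F$.
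\end{enumerate}
\end{theo}

When the losses are known to be independent, the usual estimator has limit variance $v/\lambda'(w^i)^2$. Allowing $m$-dependence thus costs exactly a factor $1/(1-mv)$. The law in (3) does not change with $n$. That part rests on the following proposition, stated in the notation of Section \ref{family}.

\begin{prop}\label{super}
Suppose that $m\gamma^2>s$, and let
$$\kappa>\kappa_g:=\frac{\log(1/\gamma)}{\log(m/s)}.$$
For every small $\delta$ and every estimator $T_n$, there is a $\delta$-admissible $\theta\ge0$ with $\theta_1=0$ such that $T_n$ does not have rate $n^{-\kappa}$ at $\P_\theta$.
\end{prop}

\begin{proof}
Put $\bar\theta_k=\delta(1-\delta)^{mk+1}/(mk^3)$ and $\Theta=\{0\}\times\prod_{k\ge2}[0,\bar\theta_k]$. All elements of $\Theta$ are $\delta$-admissible. Let
$$q=\frac{m}{(1+\delta)^ms},\qquad\zeta=\Bigl(\frac{1-\delta}{1+\delta}\Bigr)^m\inf_{\theta\in\Theta}\gamma(w_\theta).$$
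As $\delta\to0$, $q\to m/s$ and $\zeta\to\gamma$. Take $\delta$ so small that $q>1$ and $q^\kappa\zeta>1$. Consider $\theta\in\Theta$ with $\theta_k=0$ for some $k\geq2$, and let $\theta'$ be obtained by raising this coordinate to $\bar\theta_k$. Primes will refer to $\theta'$.

\emph{The coefficients are far apart.} Subtract the two equations \eqref{fixed} at $t=w_\theta$. The right side for $\theta$ is $\delta$-Lipschitz in $\rho$, so
$$(1+\delta)(\rho'-\rho)\ge\bar\theta_k\,\gamma(w_\theta)^k(1+\delta)^{-mk}.$$
Also $c_{\theta'}(w_\theta)=\log(\rho'/\rho)\ge(\rho'-\rho)/(1+\delta)$. The functions $c_{\theta'}$ are convex and within $1$ of $\lambda$, so they have a common Lipschitz constant near $w^i$. Hence, for some $c_1>0$ not depending on $k$,
\begin{equation}\label{gap}
w_\theta-w_{\theta'}\ge c_1k^{-3}\zeta^k .
\end{equation}

\emph{The laws are close.} By \eqref{ratio} and \eqref{lip}, $\Delta_j=\rho'_j-\rho_j$ satisfies
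$$|\Delta_j|\le|S_j|+\sum_l\alpha_l|\Delta_{j-l}|,\qquad S_j=\bar\theta_km^{1-k}\sum_{\substack{C\subset[1,j],\ \max C=j\\|C|=k}}y_C\Pi'_C .$$
Group the clusters in $S_j$ by span. There are at most $mk$ groups. Within a group $\Pi'_C$ does not depend on $C$, and $\bar\theta_k\Pi'_C\le1/(mk)$. By \eqref{compare} and orthogonality under $\P_F$, the sum of the $y_C$ over a group has second moment at most $(1+\delta)^{mk}m^{k-1}s^k$ under $\P_\theta$. So $\E_\theta S_j^2\le mq^{-k}$. Since $\sum\alpha_l\le1/2$, Minkowski's inequality gives $\sup_j\E_\theta\Delta_j^2\le4mq^{-k}$.

Bound each conditional Kullback divergence by the $\chi^2$ divergence. By the chain rule, the divergence between the two laws of $(X_1,\dots,X_n)$ is at most
$$\sum_{j\le n}\E_\theta\frac{\Delta_j^2}{\rho_j\rho'_j}\le16\,mnq^{-k}.$$
For $n=n_k=\lfloor q^k/(64m)\rfloor$, Pinsker's inequality shows that their total variation distance is less than $1/2$. On the other hand, $n_k^\kappa(w_\theta-w_{\theta'})\to\infty$ as $k\to\infty$, by \eqref{gap}.

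\emph{One law defeats $T_n$.} Give $\Theta$ its compact product topology. Each $D_n$ is continuous in $\theta$. So is the fixed point of the contraction \eqref{fixed}, hence so are $c_\theta(t)$ and $w_\theta$. By Fatou's lemma, the sets
$$\Theta_N=\{\theta\in\Theta:\ \P_\theta(n^\kappa|T_n-w_\theta|>N)\le1/4\text{ for all }n\}$$
are closed. If $T_n$ had rate $n^{-\kappa}$ at every $\P_\theta$, they would cover $\Theta$, and by Baire's theorem some $\Theta_N$ would have nonempty interior. It would contain a finitely supported $\theta$, together with the corresponding $\theta'$ for all large $k$. For large $k$, the event $\{n_k^\kappa|T_{n_k}-w_\theta|\le N\}$ would then have probability at least $3/4$ under $\P_\theta$ and at most $1/4$ under $\P_{\theta'}$. This contradicts the total variation bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
(1) We use the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW} in the following form. Suppose that for each real $u$, under $P_{n,0}$,
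$$\log\frac{dP_{n,u}}{dP_{n,0}}=uZ_n-\frac{u^2I}2+o_\P(1),\qquad Z_n\to\NN(0,I)\text{ in law},$$
with $I>0$, and that the parameters satisfy $\sqrt n(\psi_{n,u}-\psi_{n,0})\to Ju$. Then for any estimator
$$\liminf_n\sup_uP_{n,u}(\sqrt n|T_n-\psi_{n,u}|>x)\ge\P(|\NN(0,J^2/I)|>x).$$

Fix $g$ and $L$. Put $\theta^0_k=m^{k-1}(\gamma/s)^k$ for $k\le L$ and $\theta_k^0=0$ otherwise. Then
$$I:=I(\theta^0)=\sum_k\theta^0_k\gamma^k=\sum_{k\le L}m^{k-1}(\gamma^2/s)^k .$$
Let $P_{n,u}$ be the law of the sample under $\P_\theta$, with $\theta=u\theta^0/\sqrt n$ if this is $\delta$-admissible and $\theta=0$ otherwise. For fixed $u$ and large $n$, $u\theta^0/\sqrt n$ is $\delta_n$-admissible with $\delta_n=O(n^{-1/2})$. Under $\P_F$, the variables $\rho_j-1-H_j$ are martingale differences, bounded by $\delta_n^2$ in view of \eqref{linear}. Therefore
$$\log D_n=\sum_{j\le n}H_j-\frac12\sum_{j\le n}H_j^2+o_\P(1).$$
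For $j\ge mL$, $H_j$ is $u/\sqrt n$ times a fixed bounded, stationary, finitely dependent martingale difference sequence, of variance $I$ by \eqref{info}. This gives the required expansion. By \eqref{linear}, $\sqrt n(w_\theta-w^i)\to-uI/\lambda'(w^i)$. So the lower bound holds with variance $I/\lambda'(w^i)^2$. By \eqref{supg}, the supremum of $I$ over $g$ and $L$ is $\sum_{k\ge1}m^{k-1}v^k$. This equals $v/(1-mv)$ if $mv<1$ and is infinite otherwise.

(2) Let $Q_j(t)$ be the matrix of the map
$$(x_1,\dots,x_m)\mapsto\bigl(f_j(t)(x_1+\dots+x_m),\,x_1,\dots,x_{m-1}\bigr).$$
Then $V_{\ell,\ell}$ is the first coordinate of $Q_\ell\cdots Q_1(0,\dots,0,1)^\top$. Work first under $\P_F$ with $t=w^i$. For a fixed real vector $x$, the first coordinates of $Q_j\cdots Q_1x$, $j\ge1$, are martingale differences. Their variances satisfy $a_j=v(a_{j-1}+\dots+a_{j-m})$ for $j>m$, so they tend to $0$ because $mv<1$. Hence $\E_F\|Q_l\cdots Q_1\|^2<1/2$ for some $l$.

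By dominated convergence this persists for complex $t$ with $|t-w^i|\le2\eps$, for some $\eps<w^i/2$ such that $\lambda(2w^i+4\eps)<\infty$. Independence and submultiplicativity of the norm give $\E_F|V_{0,\ell}(t)|^2\le K\nu_0^\ell$ on this disc, with $\nu_0<1$. By \eqref{compare} and Proposition \ref{equation}, Condition (H) with $\nu<1$ and the bound $\Phi'(w)\ge c_0$ hold on $\VV_m(F,\delta)$, with the same constants for all small $\delta$. After decreasing $\delta$, we have $|w-w^i|\le\eps'/2$, and Lemma \ref{pilot} applies uniformly with $t_1,t_2=w^i\mp\eps'/2$. So Theorem \ref{clt} applies, and Lemma \ref{invert} gives the uniform rate.

For the last assertion it suffices to show that $\sqrt n(\hat w_n-w^d)\to\NN(0,\Gamma_m^2)$ along any sequence of laws $\P_n\in\VV_m(F,\delta_n)$ with $\delta_n\to0$. The error bounds in the proof of Theorem \ref{clt} are uniform. By \eqref{compare}, the variables $\sum_{\ell\le L_0}V_{j,\ell}(w^d)$ have bounded moments of some order above $2$, and their covariances converge to those under $\P_F$. A triangular array with these properties, a fixed dependence range and a positive limit variance obeys the central limit theorem \cite{Be}. Also, the function $\Phi$ of $\P_n$ converges boundedly to that of $\P_F$ on a fixed disc around $w^i$, so $\Phi'(w^d)$ converges. The limit law is thus the one that Theorem \ref{clt} gives for $\P_F$. Under $\P_F$ the $f_C(w^i)$ are orthogonal, so $\sigma^2=\sum_km^{k-1}v^k$. Finally $\E_Ff_C=(e^{\lambda}-1)^{|C|}$, so only singletons contribute to $\Phi'(w^i)$, which equals $\lambda'(w^i)$.

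(3) By \eqref{supg} we may choose $g$ with $m\gamma^2>s$. Then $\kappa_g<1/2$, and Proposition \ref{super} applies.
\end{proof}

\subsection{The threshold for bounded one-dependent processes}
We now drop all closeness to independence. Let
$$\tau=2\log\frac{1+\sqrt5}2=0.9624\ldots,\qquad\kappa(b)=-\frac{\log(1-e^{-b})}b .$$
Thus $2\sinh(\tau/2)=1$, and $\kappa(b)<1/2$ exactly when $b>\tau$.

\begin{theo}\label{global}
Let $m=1$ and $0<\mu<\tanh(b/2)$.
\begin{enumerate}
\item If $b<\tau$, the minimax rate on $\BB(b,\mu)$ is $n^{-1/2}$. It is attained by $\hat w_n$, and Theorem \ref{clt} applies to every law in the class.
\item If $b=\tau$, the minimax rate on $\BB(b,\mu)$ is $\sqrt{(\log n)/n}$.
\item If $b>\tau$ and $\kappa>\kappa(b)$, then for every small $\delta$, every estimator fails to have rate $n^{-\kappa}$ at some law in $\BB(b,\mu)\cap\VV_1(F_b,\delta)$.
\item If $b>\tau$ and $0<\kappa<\kappa(b)$, the rate $n^{-\kappa}$ is attained uniformly on $\VV_1(F_b,\delta)$ for small $\delta$. If moreover $\kappa<-b^{-1}\log(1-e^{-2b})$, it is attained uniformly on $\BB(b,\mu)$.
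\end{enumerate}
\end{theo}

\begin{proof}
Clusters are now intervals, and $V_{j,\ell}=f_{j-\ell+1}\cdots f_j$. By \eqref{drift} and Proposition \ref{equation}, $\Phi'(w)\ge e^{-b}\mu^2/(4b)$ on $\BB(b,\mu)$ whenever (H) holds. By \eqref{drift} and convexity, $-c(w-\eta)$ and $c(w+\eta)$ are at least $\eta\mu^2/(4b)$ for $0<\eta\le\mu/2$. So \eqref{fekete}, \eqref{fekete2} and Lemma \ref{pilot} show that $\tilde w_n$ is uniformly consistent on $\BB(b,\mu)$.

The constant $\tau$ enters through the identity $|e^y-1|=2\sinh(|y|/2)\,e^{y/2}$. For complex $t$ with $|t-w|\le\eps$, it gives
$$|f_j(t)|\le\omega\,e^{wX_j/2},\qquad\omega=2\sinh(b/2)+e^{b/2}(e^\eps-1).$$
Put $\beta_0=e^{-\mu^2/8}$. By \eqref{fekete} and \eqref{drift}, $M_\ell(w)\le e^b$ and $M_\ell(w/2)\le e^b\beta_0^\ell$. Therefore
\begin{equation}\label{Hbound}
\E|V_{0,\ell}(t)|\le e^b(\omega\beta_0)^\ell,\qquad\E|V_{0,\ell}(t)|^2\le e^b\omega^{2\ell}.
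\end{equation}

(1) For small $\eps$ we have $\omega<1$, so Lemma \ref{invert} and Theorem \ref{clt} apply. For the lower bound, take $b'<b$ close to $b$. Then $\VV_1(F_{b'},\delta)\subset\BB(b,\mu)$ for small $\delta$, and Theorem \ref{local}(1) applies.

(2) \emph{Upper bound.} Take $L=\lceil8\mu^{-2}\log n\rceil$, and $\eps$ so small that $\omega\le\beta_0^{-1/4}$. By \eqref{Hbound}, Condition (H) holds with $\beta^L=O(n^{-3/4})$ and $\nu^L=O(n^{1/2})$, so $e_n\to0$. By Lemma \ref{invert} and \eqref{moments}, it suffices to show that $\var\hat\Phi_{n,L}(w)=O(L/n)$.

At $t=w$ we have $|f_j|\le e^{wX_j/2}$. For two intervals $C,C'$, the products $f_C$ and $f_{C'}$ are independent unless $C\cup C'$ is an interval. In that case $C\cup C'$ splits into at most three intervals. On one of them, $C\cap C'$, each site contributes at most $e^{wX_j}$ to $|f_Cf_{C'}|$. On the others each site contributes at most $e^{wX_j/2}$. Bound the first factor of each piece by $e^b$; the remaining products are independent. Together with $\E|f_C|\le e^b\beta_0^{|C|}$, this gives
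$$|\cov(f_C,f_{C'})|=O\bigl(\beta_0^{|C\triangle C'|}\bigr).$$
Here $|C\triangle C'|=|\min C-\min C'|+|\max C-\max C'|$. So for fixed $C$, the sum over $C'$ is $O(1)$. There are at most $nL$ intervals $C$, and the variance bound follows.

\emph{Lower bound.} In Section \ref{family} take
\begin{equation}\label{gb}
F=F_b,\quad g(x)=\frac{e^{bx}-1}{e^b-1},\qquad\text{so that}\quad\gamma=1-e^{-b},\quad s=e^{-b}.
\end{equation}
For $b=\tau$ we have $s=\gamma^2$. Let $L$ be the largest integer with $\gamma^{-L}\le n^{1/8}$. Put $\theta_k=\gamma^{-k}/(2\sqrt{nL})$ for $k\le L$ and $\theta_k=0$ otherwise. For large $n$ this sequence is $n^{-1/3}$-admissible, and
$$I(\theta)=\frac1{4n},\qquad\sum_k\theta_k\gamma^k=\frac12\sqrt{L/n}.$$
The function $c_\theta$ is $1$-Lipschitz, so \eqref{linear} gives $\tau-w_\theta\ge\frac13\sqrt{L/n}$ for large $n$. The mean under $\P_\theta$ tends to $-\tanh(\tau/2)$, so both $\P_F$ and $\P_\theta$ eventually lie in $\BB(\tau,\mu)$. By \eqref{linear} and \eqref{info}, the Kullback divergence between the laws of the sample is
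$$-\sum_{j\le n}\E_F\log\rho_j\le\sum_{j\le n}\E_F(\rho_j-1)^2\le n\Bigl(\frac1{2\sqrt n}+n^{-2/3}\Bigr)^2\longrightarrow\frac14 .$$
Their total variation distance is thus eventually less than $1/2$. Under one of the two laws, any estimator errs by at least $\frac16\sqrt{L/n}$ with probability at least $1/4$. Since $L$ has order $\log n$, this proves (2).

(3) With the choice \eqref{gb}, $\gamma^2/s=4\sinh^2(b/2)>1$ and $\kappa_g=\kappa(b)$. The law given by Proposition \ref{super} has marginal $F_b$ and $w_\theta\le b$, so it lies in $\BB(b,\mu)$.

(4) Put $h_j=e^{tX_j}-e^{-t}$, $\gamma=1-e^{-b}$ and $L=\lceil b^{-1}\log n\rceil$. Consider first $\VV_1(F_b,\delta)$. For small $\delta$ it lies in $\BB(b+1,\mu)$, so the first paragraph of the proof applies to it. On this class
$$\E(h_1\cdots h_k)=(2\sinh t)^k\,\P(X_1=\dots=X_k=1),\qquad\frac{2\sinh b}{1+e^b}=\gamma .$$
Fix $\beta\in(\gamma,1)$. By \eqref{compare}, as $\delta\to0$ and $t\to b$ in the complex plane, $G_h(z)\to z/(1-\gamma z)$, uniformly on the class and on $|z|\le1/\beta$. By \eqref{shift},
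$$G_f=\frac{G_h}{1+(1-e^{-t})G_h}.$$
The denominator tends to $1/(1-\gamma z)$, whose modulus is at least $1/2$. So for small $\delta$ and $t$ near $b$, $G_f$ is holomorphic and uniformly bounded on $|z|<1/\beta$. Cauchy's estimate gives $|\E V_{0,\ell}(t)|\le K\beta^\ell$. By \eqref{compare}, the second bound in (H) holds for any fixed $\nu>v=\gamma^2e^b$, if $\delta$ and $\eps$ are small. Now
$$e_n=O\bigl(n^{(\log\beta)/b}+L^{3/2}\,n^{-1/2+(\log\nu)/(2b)}\bigr).$$
Both exponents tend to $-\kappa(b)$ as $\beta\downarrow\gamma$ and $\nu\downarrow v$. Lemma \ref{invert} gives the first claim.

On the whole of $\BB(b,\mu)$, replace $V_{j,\ell}$ by $e^{-t}h_{j-\ell+1}\cdots h_j$, adding $e^{-t}-1$ when $\ell=1$. The new function $\Phi$ is $e^{-t}G_h(1)-1$. For $|t-w|\le\eps$ we have $|h_j|\le\beta e^{wX_j}$, with $\beta=1-e^{-2b}+O(\eps)$. So the bounds in (H) hold with this $\beta$ and $\nu=\beta^2e^b$. By \eqref{shift}, $z\MM(z)=G_h/(1-e^{-t}G_h)$. As in Proposition \ref{equation}, we deduce that $\Phi(w)=0$, that $\Phi(t)=-1/(1+e^{-t}\MM(1))$ for $t$ slightly below $w$, and that $\Phi'(w)$ obeys the same lower bound. Apart from these facts, the proof of Lemma \ref{invert} only uses that $V_{j,\ell}$ is a function of $X_{j-\ell+1},\dots,X_j$, entire in $t$ and real for real $t$. So the modified estimator has rate $e_n=O(L^{3/2}n^{(\log\beta)/b})$ uniformly. Take $\eps$ small.
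\end{proof}

\begin{rem}
The processes in (3) take the values $\pm1$, and their weak dependence coefficients vanish from lag $2$ on. A central limit theorem at scale $\sqrt{n/r}$, with $r=O(\log n)$, would imply every rate $n^{-\kappa}$ with $\kappa<1/2$. So no estimator satisfies one throughout the class for which \cite{CMM} proves consistency.
\end{rem}

\begin{rem}
Parts (3) and (4) identify $\kappa(b)$ as the exact local exponent at $F_b$. On the whole class $\BB(b,\mu)$ with $b>\tau$, we only show that the best exponent lies between $-b^{-1}\log(1-e^{-2b})$ and $\kappa(b)$. We also do not determine the analogue of $\tau$ for $m\ge2$.
\end{rem}

\section{Two computable models}\label{models}
In the simulations of \cite{CMM}, the innovations are $\xi_j-1$, with $\xi_j$ independent and exponential of rate $1.2$. Denote them by $\eta_j$ and their law by $F$. Then $\lambda(t)=-t-\log(1-t/1.2)$ for $t<1.2$.

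\subsection{Independent losses}
For $X_j=\eta_j$ we have $w^i\approx0.3764$ and $v=e^{\lambda(2w^i)}-1\approx0.264$. By Theorem \ref{local}, allowing dependence of range $m=1,2,3$ multiplies the optimal variance by about $1.4$, $2.1$ and $4.8$. For $m\ge4$, no estimator has rate $n^{-1/2}$ throughout any $\VV_m(F,\delta)$.

\subsection{The $MA(1)$ model}
Let $X_j=\eta_j+\eta_{j-1}/5$. These losses are bounded below, so our results apply after a change of unit. Here $c(t)=\lambda(1.2\,t)$ is finite for $t<1$, and $w\approx0.3137$. For every $r\geq1$, $\log M_r(w)=\lambda(w)+\lambda(w/5)<0$. So the coefficient of a block of length $r$, which is the target of the block estimator, exceeds $w$ by a quantity of order $1/r$.

To check (H), put $k_t(y,x)=|e^{t(x+y/5)}-1|^2e^{(y-x)/4}$. Then
$$\E|V_{0,\ell}(t)|^2=\E\Bigl[e^{-\eta_0/4}\prod_{j=1}^\ell k_t(\eta_{j-1},\eta_j)\;e^{\eta_\ell/4}\Bigr]\le K\,\|k_t\|_{L^2(F\otimes F)}^\ell,$$
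since the norm of an integral operator is at most the $L^2$ norm of its kernel. This norm is continuous in $t$ near $w$, and
$$\|k_w\|^2_{L^2(F\otimes F)}=\sum_{j=0}^4(-1)^j\binom4j e^{\lambda(jw-1/2)+\lambda(jw/5+1/2)}\approx0.14<1 .$$
So Theorem \ref{clt} applies, and $\sqrt n(\hat w_n-w^d)$ is asymptotically normal in this model.

\end{document}
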